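# The Limits of Sum-of-Squares-with-Threshold for Bin Covering

Claude

*Autonomous unpublished manuscript*

**Abstract**

In online bin covering, items arrive one at a time and must be assigned to bins so that as many bins as possible reach a given level $B$. For integer item sizes, Csirik, Johnson, and Kenyon proposed the *Sum-of-Squares-with-Threshold* algorithm ($SST$). They proved a worst-case ratio of at least $1/3$ and expected waste $O(n^{2/3})$ on perfect-packing distributions, and their experiments suggested that it does much better. We determine how far the ratio and the exponent can be improved. We show that (1) $SST$ fills at least half the optimal number of bins on every list, (2) the constant $1/2$ is best possible even on average, and even for distributions on which Next Fit is almost optimal, and (3) the expected waste on perfect-packing distributions is at most $3\sqrt{Bn}+e^{O(B)}$. We then show that (4) a term exponential in a power of $B$ is unavoidable. For infinitely many $B$ there is a perfect-packing distribution on two sizes for which the expected waste of $SST$ is at least $n/B^2$ until $n$ reaches $2^{\Omega(B^{1/6})}$, although Sum-of-Squares without a threshold always wastes fewer than $B$ bins on it.

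## 1 Introduction

An instance of discrete *bin covering* consists of an integer bin size $B$ and a list $L$ of items with sizes in $\{1,\ldots,B-1\}$. The *level* of a bin is the total size of its contents, and the bin is *full* if its level is at least $B$. We want as many full bins as possible. Let $A(L)$ be the number filled by algorithm $A$, $OPT(L)$ the optimal number, and $s(L)$ the total size of the list. Then $A(L)\le OPT(L)\le s(L)/B$.

A *discrete distribution* $F$ is a bin size together with rational probabilities on the item sizes, and $L_n(F)$ is a list of $n$ independent samples from it. We use the measures of Csirik, Johnson, and Kenyon [4].

Worst-Case Ratio:

$$R^A=\inf\left\{\frac{A(L)}{OPT(L)}:\text{ all } B \text{ and all } L \text{ with } OPT(L)>0\right\}$$

Asymptotic Expected Ratio:

$$ER^A_\infty(F)=\liminf_{n\to\infty}E\left[\frac{A(L_n(F))}{OPT(L_n(F))}\right]$$

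Expected Waste:

$$EW_n^A(F)=E\left[\frac{s(L_n(F))}{B}-A(L_n(F))\right]$$

A distribution is *perfect-packing* if $EW_n^{OPT}(F)=o(n)$. Its optimal expected waste is then either $\Theta(\sqrt n)$ or bounded [3].

The simplest online algorithm is Next Fit ($NF$), which feeds a single bin until it is full. It has worst-case ratio $1/2$ [1]. No online algorithm does better over all bin sizes [7], and for a given $B$ the possible gain is $O(1/\log B)$ [2]. However, $NF$ can have linear waste on perfect-packing distributions. The Sum-of-Squares algorithm ($SS$) of [6] has the opposite profile. It has waste $O(\sqrt n)$ on all such distributions, but it never overfills a bin and so has worst-case ratio 0.

Algorithm $SST$ was introduced in [4] to combine the strengths of the two. It follows the Sum-of-Squares rule, but may overfill a bin up to a threshold that rises when the packing so far has been wasteful. The bounds given in [4] are a worst-case ratio of at least $1/3$ and expected waste $O(n^{2/3})$ on perfect-packing distributions. That paper also made three observations suggesting that more is true:

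- No list was known on which $SST$ fell below half the optimum.
- In experiments $SST$ was almost always better than $NF$, even without the perfect-packing property.
- On perfect-packing distributions, its measured waste stayed within a constant factor of optimal.

To our knowledge the two bounds have not been improved since. We take up the three observations in turn. The first holds without exception.

**Theorem 1.1.** *For every bin size and every list, $SST(L)\ge OPT(L)/2$.*

The proof is in Section 2. It starts from the monotonicity of the level counts when a bin is started, as does the proof of the $1/3$ bound. It also borrows from the worst-case analyses of $SS$ for bin packing [5, 6] the idea of looking back to the last small item that started a bin. The new ingredient is a bound on the number of nearly empty bins in terms of the number of full ones.

The second observation does not extend to all distributions. It fails by the largest margin that Theorem 1.1 allows.

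**Theorem 1.2.** *For every $\epsilon\in(0,1)$ there is a discrete distribution $F$, with $B=O(\epsilon^{-11})$, such that*

1. $ER_\infty^{SST}(F)\le 1/2+\epsilon$
2. $ER_\infty^{NF}(F)\ge 1-\epsilon$.

*Consequently $R^{SST}=\inf_F ER_\infty^{SST}(F)=1/2$.*

By contrast, Fischer and Röglin [8] proved that $ER_\infty^{NF}(F)\ge 1/2+c$ for an absolute constant $c>0$ and every discrete distribution. Thus the average-case guarantee of $SST$ over all discrete distributions is strictly weaker than that of Next Fit. The construction is given in Section 3.

For perfect-packing distributions, the exponent $2/3$ can be lowered to $1/2$.

**Theorem 1.3.** *For every perfect-packing distribution $F$ with bin size $B$ and every $n$,*

$$EW_n^{SST}(F)\le 3\sqrt{Bn}+e^{O(B)},$$

*where the implied constant is absolute.*

This confirms the third observation whenever the optimal waste is $\Theta(\sqrt n)$, and such distributions show that the exponent is best possible. When the optimal waste is bounded, the waste of $SST$ can be unbounded (Proposition 4.2).

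The exponential term may look like an artifact of the proof, since $SS$ has waste $O(\sqrt{Bn})$ with no such term [6]. Our last theorem shows that it is not.

**Theorem 1.4.** *For infinitely many $B$ there is a perfect-packing distribution $F$ with two item sizes such that*

$$EW_n^{SST}(F)\ge \frac{n}{B^2}\qquad\text{for all } n\le 2^{B^{1/6}/128}.$$

*On every list with these two sizes, the optimal waste is less than $2$ and the waste of $SS$ is less than $B$.*

In particular, for no polynomial $p$ and no $\delta>0$ is $p(B)\,n^{1-\delta}$ a bound on the expected waste of $SST$ for all perfect-packing distributions. The cause is a feedback loop. Waste keeps the threshold high, and the Sum-of-Squares rule then steers bins toward that threshold, which renews the waste. Theorems 1.3 and 1.4 are proved in Section 4.

## 2 Worst-Case Behavior

### 2.1 The algorithm

Call a bin *open* if it is neither empty nor full. For the current packing, we use the following notation.

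- $n_h$ is the number of open bins of level $h$, and $ss=\sum_{h=1}^{B-1}n_h^2$. Level $h$ is *occupied* if $n_h>0$.
- $f$ is the number of full bins, and $s$ is the total size packed.
- $Z$ is the total excess over $B$ in the full bins.
- $V$ is the total size in the open bins.

Thus $s=Bf+Z+V$. The threshold is $T=2B$ if $f=0$, and $T=\max(B,\,s/f-1)$ otherwise.

The next item may go into an open bin or a new one, and a placement is *legal* if the resulting level is at most $T$. The *cost* of a placement is the change it causes in $ss$. Algorithm $SST$ makes a legal placement of least cost. Among these it prefers one that fills a bin, and then one whose resulting level is nearest to $B$. Algorithm $SS$ is obtained by fixing $T=B$.

For an item of size $x$ the costs are as follows.

| Placement | Cost |
|---|---|
| new bin | $2n_x+1$ |
| bin of level $h$, with $h+x<B$ | $2(n_{h+x}-n_h+1)$ |
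| bin of level $h$, with $B\le h+x\le T$ | $1-2n_h$ |

### 2.2 The analysis

If one open bin is strictly lower than all other open bins, call it the *bottom* bin. A step is *fresh* if its item starts a new bin, or goes into the bottom bin without filling it. The open bins that do not receive the item are the *bystanders* of the step. Unless stated otherwise, all quantities refer to the packing just before the step.

**Lemma 2.1.** *Suppose a fresh step with item size $x$ has at least one bystander. Then $f\ge1$, and $t=(Z+V)/f$ is positive. In each residue class modulo $x$ that contains a bystander level, the bystander levels form a chain $b,b+x,\ldots,h$ with*

$$n_b\le n_{b+x}\le\cdots\le n_h,\qquad h+x>B,\qquad h>t+B-1-x. \tag{2.1}$$

**Proof.** Starting a bin has positive cost. Using the bottom bin without filling it has nonnegative cost and loses all ties against bystanders. Hence every legal placement into a bystander has positive cost.

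It follows that each bystander level $h$ satisfies either $h+x<B$ and $n_{h+x}\ge n_h$, or $h+x>T$. This gives the chains, and the second alternative holds at the top of each. Since $h+x<2B$, we must have $f\ge1$. The rest follows from $V>0$ and $T=\max(B,B+t-1)$. ■

The next lemma says that there can be many low bins only if many bins are already full.

**Lemma 2.2.** *Let $y$ be an integer with $0\le 3y<B$. At any time, the number $\ell$ of open bins of level at most $y$ satisfies*

$$\ell\le1\qquad\text{or}\qquad (B-1-y)\,\ell\le yf.$$

**Proof.** Write $x=B-1-y$, and call a level or an open bin *low* if the level is at most $y$. The number $\ell$ grows only when an item of size $z\le y$ starts a bin, and $f$ never decreases. So consider such a step, and suppose there are $\ell'\ge1$ low bins before it. It suffices to prove $x(\ell'+1)\le yf$.

Apply Lemma 2.1 to $z$, and take a chain that contains $q\ge1$ low levels. Let $b$ be the highest of these, let $\nu=n_b$, and let $h$ be the top of the chain. The chain has at most $q\nu$ low bins. Since $(q-1)z<y$, we have $(q+1)z\le3y$.

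Since $b+2z\le3y<B$, we have $h\ge b+2z$. Each of the levels $h$, $h-z$ and $h-2z$ therefore holds at least $\nu$ bins, and the total size in the chain is at least $3(h-z)\nu$.

By (2.1), $h+z>t+x+y$. As $h\le x+y$ and $z\le y$, this gives $t<z$ and $x<h-t$. Since $z\le h/2$, we get $tx\le t(h-t)\le z(h-z)$. Hence

$$tx\,(q\nu+1)\le (q+1)\,z(h-z)\,\nu\le y\cdot3(h-z)\nu .$$

Summing over the chains that contain low bins gives $tx(\ell'+1)\le yV\le ytf$. Now divide by $t$. ■

**Proof of Theorem 1.1.** Give each open bin a *credit* of $B-1$, except that the credit of the bottom bin, if there is one, is its level. Let

$$\Psi=Z+(\text{total credit})-Bf .$$

We show that $\Psi\le B-1$ at all times. Since $s-2Bf=Z+V-Bf\le\Psi$, this gives $s(L)<(2\,SST(L)+1)B$, and hence $OPT(L)\le2\,SST(L)$.

Initially $\Psi=0$. In a step that is not fresh, no credit increases. If such a step fills a bin, $Z$ grows by less than $B$ while $f$ grows by 1. So only fresh steps can increase $\Psi$.

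Consider a fresh step with item size $x$ and $u$ bystanders. After it, $\Psi\le Z+(B-1)(u+1)-Bf$. It is therefore enough to find $\theta\in(0,B]$ with

$$\theta(f-u)\ge Z, \tag{2.2}$$

since then $f\ge u$ and $B(f-u)\ge Z$. If $u=0$, take $\theta=B$. Otherwise let $t$ be as in Lemma 2.1, and let $y=B-1-x$. The top of every chain exceeds $t+y$, so $t+y<B$.

*Case 1: $3y\ge B$.* Every chain $b,\ldots,h$ has $h-b\le2y$. For a chain with at most two levels, this holds because $x<2y$. For a longer chain we have $2x\le B-2$, and so $2y\ge B$.

Since the counts are nondecreasing, the average level of the bins in a chain is at least $(b+h)/2\ge h-y>t$. Thus $tf=Z+V\ge Z+tu$, which is (2.2) with $\theta=t$.

*Case 2: $3y<B$.* Then $x\ge2y$. Put $\theta=t+y$. A bystander of level above $y$ is at the top of its chain, so its level exceeds $\theta$. For a bystander of level $b\le y$, level $b+x$ is a bystander level above $y$, so $b>\theta-x$. If there are $\ell$ bystanders of this second kind, then

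$$\theta f=Z+V+yf\ge Z+\theta u-x\ell+yf .$$

So (2.2) holds if $x\ell\le yf$.

Otherwise, by Lemma 2.2, exactly one open bin has level at most $y$, and it is a bystander. Let $b$ be its level. It is the bottom bin, so the item starts a new bin, and it remains the bottom bin afterward because $x\ge 2y>b$. We have $\theta f\ge Z+b+\theta(u-1)$, and hence $B(f-u+1)\ge Z+b$. After the step,

$$\Psi=Z+b+(B-1)u-Bf\le B-u\le B-1. \qquad ■$$

## 3 A Distribution on Which Half the Bins Are Lost

The idea behind Theorem 1.2 is as follows. Almost all the volume is in items that need just one tiny item to fill a bin. These are spread over so many sizes that they contribute little to $ss$. A rare decoy size is concentrated on a few levels, and $SST$ spends its tiny items trying to lower the counts there. The algorithm escapes only when the threshold is high enough for two decoys to share a bin, and by then almost half the volume has been wasted.

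**The distribution.** For an integer $k\ge4$, let

$$D=2k^2,\qquad K=k^2D^3,\qquad g=K+1,\qquad B=kDg,\qquad P=B-Dg .$$

Then $B=O(k^{11})$ and $P=(1-1/k)B$. There are three kinds of items.

- *Slabs* have sizes $B-1,\ldots,B-K$, each with probability $1/(kK)$.
- *Decoys* have size $P$ and probability $1/k^2=2/D$.
- *Grains* have size $g$ and probability $1-1/k-1/k^2$.

Slabs and decoys are *large*. A slab together with any other item fills a bin. So an open bin either holds a single slab or has a level divisible by $g$. An open bin with a decoy has one of the $D$ levels $P,P+g,\ldots,B-g$.

**Proof of Theorem 1.2.** We view the lists $L_n$ as prefixes of one infinite random sequence. By the strong law of large numbers, almost surely the number of items of each size in every subinterval of $[1,n]$ is within $o(n)$ of its mean, uniformly over the subintervals. The asymptotic statements below hold almost surely, with $k$ fixed.

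Whenever a grain is directly followed by a slab, $NF$ fills a bin during those two steps. Such pairs are disjoint and have frequency $(1-1/k-1/k^2)/k$. Hence for large $n$,

$$\frac nk\left(1-\frac2k\right)\le NF(L_n)\le OPT(L_n)\le\frac{s(L_n)}B\le\frac nk\left(1+\frac2k\right). \tag{3.1}$$

We now turn to $SST$. If some multiple of $g$ is occupied, then placing a grain at the highest such level is legal and has cost at most 0. So a grain starts a new bin only when no multiple of $g$ is occupied. In particular, there is never more than one open bin consisting only of grains.

Call a step *special* if a grain starts a new bin or joins a slab. Let $H$ be the largest number of slabs of any one size in $L_n$. For large $n$ we have $H\le n/K$.

**Claim 3.1.** *Just before any special step among the first $n$, at most $D^2H$ open bins contain a decoy.*

**Proof of Claim.** If the grain starts a bin, there are no such bins. If it joins a slab, its cost is at least $1-2H$. Put $n_B=0$. Then $n_h-n_{h+g}\le H$ for $h=P,P+g,\ldots,B-g$, since otherwise placing the grain at level $h$ would be legal and would cost at most $-2H$. So each of these $D$ counts is at most $DH$. ■

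Call a step *tight* if its threshold is less than $2P$. A tight step cannot bring two large items together. The first step is not tight, so let $i_0\le n$ be the last step that is not. Just before it, either $f=0$ or $s/f>2P$. So after it there are at most $s(L_n)/(2P)+1$ full bins.

Let $i_1$ be the last special step in $(i_0,n]$, and let $i_1=i_0$ if there is none.

**Claim 3.2.** $i_1-i_0\le n/k^2+o(n)$.

**Proof of Claim.** Suppose $i_1>i_0$, and consider the decoys that arrive strictly between the two steps. None of them shares a bin with another large item. Just before step $i_1$, at most $D^2H$ of them are in open bins. Each of the others is in a full bin with at least $D$ grains.

These grains arrived after step $i_0$, except possibly those in the one all-grain bin that was open after that step. Counting the decoys, we get

$$\frac2D(i_1-i_0)-o(n)\le D^2H+\frac{i_1-i_0}D+1 .$$

Thus $i_1-i_0\le D^3H+o(n)\le n/k^2+o(n)$. ■

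At most $i_1-i_0$ bins are filled in steps $(i_0,i_1]$. The bins filled in steps $(i_1,n]$ are of three types.

1. Bins with a decoy. There are at most $n/k^2+o(n)$ of these.
2. Bins with only grains. There are at most $n/(kD)\le n/k^2$ of these.
3. Bins with one slab and otherwise only grains. Since no step is special, the slab came last and joined an all-grain bin. No such bin is started after step $i_1$, so this happens at most once.

Adding up,

$$SST(L_n)\le\frac{s(L_n)}{2B(1-1/k)}+\frac{3n}{k^2}+o(n).$$

Together with (3.1), this shows that almost surely, for all large $n$,

$$\frac{SST(L_n)}{OPT(L_n)}\le\frac12+O(1/k)\qquad\text{and}\qquad\frac{NF(L_n)}{OPT(L_n)}\ge1-\frac4k .$$

Both ratios lie in $[0,1]$, so Fatou's lemma carries the bounds over to the expected ratios. Take $k$ to be a sufficiently large constant multiple of $\lceil 1/\epsilon\rceil$. The last assertion of the theorem now follows from Theorem 1.1. ■

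By (3.1), an optimal packing for this distribution wastes at most a fraction $4/k$ of the volume. So being nearly perfect-packing, in this sense, gives $SST$ no better guarantee than its worst-case one.

## 4 Perfect-Packing Distributions

### 4.1 The upper bound

We use the following result of [6], with the constant quoted in [4, Lemma 3.2.1].

**Lemma 4.1.** *Let $F$ be a perfect-packing distribution. From any packing, the expected increase in $ss$ when $SS$ packs an item drawn from $F$ is at most $4$.*

The lemma applies to $SST$ as well, since every placement that is legal for $SS$ is legal for $SST$. As in the proof sketch of [4, Theorem 3.4], we combine it with a maximal inequality and with the decay of the threshold. The improvement comes from considering the last time at which the open bins have much effect on the threshold.

**Proof of Theorem 1.3.** A subscript $i$ on $ss$, $s$, $f$, $V$ or $Z$ denotes its value after $i$ items, and $u_i$ is the number of open bins at that time. By the Cauchy–Schwarz inequality, $u_i\le\sqrt{B\cdot ss_i}$. Lemma 4.1 then gives

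$$E[V_n/B]\le E[u_n]\le2\sqrt{Bn}. \tag{4.1}$$

For each $N$, the sequence $ss_i+4(N-i)$, $0\le i\le N$, is a nonnegative supermartingale. Hence

$$\Pr\left[\max_{i\le N}ss_i\ge\lambda\right]\le \frac{4N}{\lambda}.$$

Call time $i$ *crowded* if $V_i>f_i/2$. At a crowded time we have $i\le s_i\le2Bf_i+V_i\le5B^2u_i$, and so $ss_i\ge i^2/(25B^5)$. Therefore

$$\Pr\left[\text{some time in }[2^j,2^{j+1})\text{ is crowded}\right]\le \frac{200B^5}{2^j}. \tag{4.2}$$

Time 1 is crowded. If $\sigma$ is the last crowded time up to $n$, then (4.2) gives $E[\sigma]\le400B^5(1+\log_2n)$.

Let $\alpha_r<B$ be the average excess of the first $r$ full bins. For $\sigma<r<f_n$, the packing is not crowded just before bin $r+1$ is filled. The excess of that bin is therefore at most $\max(0,\alpha_r-1/2)$. This has two consequences. If $\alpha_r<1/2$, no further bin is overfilled up to time $n$. If $\alpha_r\ge1/2$, then

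$$\alpha_{r+1}\le\alpha_r-\frac1{2(r+1)}. \tag{4.3}$$

Suppose that bin $R+1$ is overfilled, where $R>\sigma$. Then (4.3) holds for $\sigma<r<R$, and summing gives $B>\frac12\ln\frac{R+1}{\sigma+2}$. So at most $(\sigma+2)e^{2B}\le3\sigma e^{2B}$ bins are overfilled. With $C=1200B^5e^{2B}$, we obtain

$$E[Z_n/B]\le C(1+\log_2n)\le3Cn^{1/4}\le\sqrt n+\tfrac94C^2 .$$

Adding (4.1) completes the proof. ■

When the optimal waste is bounded, $SS$ is known to suffer from levels that can never be completed exactly [6]. The threshold does not cure this.

**Proposition 4.2.** *Let $B=9$, and let $F$ be uniform on the sizes $2$ and $3$. Then $EW_n^{OPT}(F)=O(1)$, but $EW_n^{SST}(F)\to\infty$.*

**Proof.** Bins of types $(2,2,2,3)$ and $(3,3,3)$ use all but $O(1)$ items unless more than three quarters of the items have size 2. That event is exponentially unlikely, which proves the first statement.

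By (4.2) and the Borel–Cantelli lemma, almost surely only finitely many times are crowded. By (4.3), $\alpha_r$ eventually stays below $1/2$. So from some time on $T=B$, and no bin of level 8 is ever filled.

Fix integers $c$ and $m$ with $m>3c$. On the event that $u_i\le c$ infinitely often, almost surely infinitely many such times are followed by $m$ items of size 2. Once $T=B$, at most $3c$ of these items enter old bins. The rest start at least $(m-3c)/4$ new bins, all of which keep even levels during these $m$ steps. When the last of them is started, Lemma 2.1 shows that at least a quarter of the open bins of even level have level 8.

Since $m$ is arbitrary, the number of bins of level 8 tends to infinity on this event, so the event has probability 0. As this holds for every $c$, we have $u_i\to\infty$ almost surely, and Fatou's lemma applies. ■

### 4.2 An exponential lower bound

**The distribution.** For an integer $k\ge8$, let

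$$m=64k^2,\qquad M=32k,\qquad a=Mm,\qquad B=a(a+1).$$

An item is *long*, of size $a+1$, with probability $4k/m$. Otherwise it is *short*, of size $a$. Both sizes divide $B$, so packing them separately wastes fewer than two bins.

A bin with $i$ short and $j$ long items has level $(i+j)a+j$. In an open bin $j<a$, so $j$ is the level modulo $a$. A full bin is of one of two types. Either it is *pure*, with $a$ long items and no excess, or it has $a+1$ items and its excess equals its number of long items. Writing $W=Z+V$, we therefore have

$$W\ge\text{the number of long items outside pure bins.} \tag{4.4}$$

We first describe how the algorithm acts on these two sizes.

**Lemma 4.3.** *On lists of short and long items, both $SST$ and $SS$ keep every count $n_h$ at most $1$. Algorithm $SST$ packs an item of size $x$ by the first of these rules that applies.*

1. *Fill a bin, if this can be done legally.*
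2. *Use the highest occupied level $h$ such that $h+x$ is less than $B$ and unoccupied.*
3. *Start a new bin.*

*Moreover, there is never more than one open bin without a short item.*

**Proof.** Suppose all counts are at most 1. The three rules then cost $-1$, $0$ and $1$ respectively, the last provided that level $x$ is unoccupied. Any placement that creates a count of 2 costs at least 2.

If level $x$ is occupied, consider the highest occupied multiple of $x$. Since $x$ divides $B$, adding the item there either fills the bin exactly or reaches an unoccupied level. So a placement of cost at most 1 is always available, to $SS$ as well as to $SST$, and the counts stay at most 1. The tie-breaking rule gives the choice of $h$ in rule 2.

For the same reason, a long item does not start a bin while some multiple of $a+1$ is occupied. This proves the last statement. ■

In particular, $SS$ wastes fewer than $B$ bins.

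Call a list *regular* if every $m$ consecutive items include between $2k$ and $8k$ long ones. For $r\ge1$, define the *quota* of the $r$th bin to be filled as

$$\tau_r=k-4\lfloor\log_2r\rfloor .$$

The quotas are nonincreasing, and they lie in $[k/2,k]$ for $r\le2^{k/8}$. The next lemma shows that they bound the threshold from below, so that it takes exponentially many bins for the threshold to fall to $B$.

**Lemma 4.4.** *While $SST$ packs a regular list of at most $2^{k/8}$ items, we always have*

$$W\ge f\cdot(\tau_{f+1}+1).$$

**Proof.** We use induction on the number of items packed. By the induction hypothesis, any step so far that began with $f'$ full bins had threshold at least $B+\tau_{f'+1}$. (For $f'=0$ the threshold was $2B$.) If now $W\ge(k+1)f$, there is nothing to prove. So assume

$$W<(k+1)f. \tag{4.5}$$

Call a full bin *deficient* if it is not pure and has fewer long items than its quota. Our plan is to show that the shortfall of most deficient bins is made up in other bins.

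Let $X$ be a deficient bin, and consider the step at which it received its first short item. Let $f'$ be the number of full bins before that step, and put $\tau=\tau_{f'+1}$. Every bin filled after that step has quota at most $\tau$. In particular, $X$ never has more than $\tau-1$ long items.

The *seniors* of $X$ are the open bins that were higher than $X$ just before that step, where a new bin counts as having level 0. The *run* of $X$ consists of the subsequent steps, up to and including the one at which $X$ receives its $a$th item.

**Claim 4.4.1.** *Each senior of $X$ has more than $\tau$ long items when the run begins. Every item in the run goes to $X$ or to a senior that is higher than $X$ at that moment. The runs of different deficient bins are disjoint.*

**Proof of Claim.** Suppose that a senior had $j\le\tau$ long items just before $X$ received its first short item. Take the highest open bin with exactly $j$ long items. Adding the short item to that bin would either reach an unoccupied level below $B$, or fill it to the legal level $B+j$. The short item did not fill $X$, which then held at most $k$ items. By Lemma 4.3, $X$ would not have been chosen. This proves the first statement.

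For the second, we proceed step by step through the run. By induction, all open bins other than $X$ and its seniors are lower than $X$. Bin $X$ has at most $a-1$ items, one of them short, so adding either size to it gives a level below $B$. That level has residue at most $\tau$ modulo $a$, so no senior occupies it, and it is therefore unoccupied. Thus $X$ is eligible under rule 2. Any bin that the item could fill is higher than $X$. Hence the item goes to $X$ or to a higher bin, which must be a senior.

Finally, a senior exceeds its quota if it is ever filled, so it is not deficient. No other deficient bin can therefore receive its first short item during the run of $X$. This gives disjointness. ■

A long item in the run of $X$ is *surplus* if it goes to a senior that already contains a short item. Such a senior never becomes pure. If it is filled, it meets its quota without counting any surplus items.

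Call $X$ *compensated* if its run has at least $k$ surplus items. Let $Q$ be the number of full bins that are either pure, or deficient and uncompensated. Since the runs are disjoint and the quotas are at most $k$, (4.4) gives

$$W\ge\sum_{r=1}^f\tau_r-kQ. \tag{4.6}$$

**Claim 4.4.2.** $kQ\le f$.

**Proof of Claim.** Call a bin, open or full, *heavy* if it has at least $a-m$ long items. Every pure bin is heavy. We assign a heavy bin to each uncompensated deficient bin $X$.

The run of $X$ has at least $a-k\ge(M-1)m$ steps, so it includes at least $2k(M-1)$ long items. Fewer than $k$ of them go to $X$, and fewer than $k$ are surplus. The others go to seniors with no short item. By Lemma 4.3 there is only one such senior, which we call $A(X)$. It receives at least $2k(M-2)\ge kM=m/2$ long items during the run.

The last $m$ steps of the run include at least $2k$ long items, so one of these goes to $A(X)$ while it has no short item. Just before that step, $X$ holds at least $a-m$ items and $A(X)$ is higher than $X$. If $A(X)$ then holds $j$ items, we have $j(a+1)>(a-m)a$, and hence $j\ge a-m$. So $A(X)$ is heavy by the end of the run.

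No bin ever holds more than $a$ long items. After the first run in which a bin serves as $A(X)$, it can receive at most $m$ more of them, and each further such run gives it at least $m/2$. So it serves at most three times. It may also be counted once as a pure bin. Hence $Q$ is at most four times the number of heavy bins.

By (4.5), $s<f(B+a)$. So fewer than $f(a+2)\le f(M+1)m$ items have been packed, and by regularity at most $8k(M+1)f$ of them are long. A heavy bin contains at least $(M-1)m$ of these. Therefore

$$kQ\le\frac{32k^2(M+1)}{(M-1)m}\,f=\frac{M+1}{2(M-1)}\,f\le f. \qquad ■$$

To finish the induction, let $2^d\le f+1<2^{d+1}$. The first $2^d-1\ge f/2$ quotas each exceed $\tau_{f+1}$ by at least 4, and the others among the first $f$ are at least $\tau_{f+1}$. By (4.6) and Claim 4.4.2,

$$W\ge f\tau_{f+1}+2f-f=f(\tau_{f+1}+1). \qquad ■$$

**Proof of Theorem 1.4.** The statements about $OPT$ and $SS$ were shown above. Since $B\le2^{23}k^6$, we have $k\ge B^{1/6}/16$. It therefore suffices to consider $n\le2^{k/8}$.

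The number of long items among $m$ consecutive items is binomial with mean $4k$. By Chernoff's bounds it falls outside $[2k,8k]$ with probability at most $2e^{-k/2}$. So $L_n(F)$ is regular with probability at least $1-2ne^{-k/2}\ge1/2$.

For a regular list, Lemma 4.4 gives $W\ge f$, and hence $na\le s=Bf+W\le(B+1)W$. The waste is then

$$\frac WB\ge\frac{na}{B(B+1)}\ge\frac{2n}{B^2}.$$

Taking expectations completes the proof. ■

Theorems 1.3 and 1.4 place the best additive term between $e^{\Omega(B^{1/6})}$ and $e^{O(B)}$, and we have not determined the right power of $B$. The fraction of the volume that Theorem 1.4 shows to be lost is also only inverse polynomial in $B$. We do not know whether $SST$ can lose a constant fraction on a perfect-packing distribution for a number of steps superpolynomial in $B$.
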